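\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\title{Sensing with Random PSK Signals:\\ The Limits of the SNR-Ordering Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In symbol-unaware integrated sensing and communications (ISAC), sensing is measured by $I(S;V)$, and time sharing helps exactly when the single-mode rate--sensing frontier is not concave. For BPSK over scalar Rayleigh fading, Geng and Zhang showed that this happens if and only if the sensing SNR exceeds the communication SNR. We prove that, in the same model, this rule holds for only finitely many PSK orders. It extends to QPSK, where two independent, equally biased bits are optimal whenever the communication link is stronger. It fails for ternary PSK, which needs time sharing at every pair of unequal SNRs. It also fails for $M$-PSK for every $M$ beyond a non-explicit threshold, when the communication SNR is a small constant times $M^2$ and the sensing SNR is lower by a large enough factor. The cause is that, at low SNR, the capacity of integer-valued inputs is not concave in their variance. Finally, we construct unevenly spaced constant-modulus alphabets for which time sharing gains more than $0.26$ bit per channel use at high communication SNR and low sensing SNR.
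\end{abstract}

\section{Introduction}
An ISAC waveform has to be random to carry data, and this randomness has a cost in sensing. The tradeoff has been studied both for sensing receivers that know the transmitted symbols \cite{Ahmadipour,Xiong} and for bistatic receivers that do not \cite{Jiao}. For the latter, Geng and Zhang \cite{GZ} adopted the per-symbol metric $I(S;V)$ and identified the optimal boundary with the upper concave envelope of the frontier traced by single input distributions. For Rayleigh-fading BPSK they obtained a simple rule: time sharing is needed exactly when the sensing link has the larger average SNR.

This paper asks how far that rule extends beyond BPSK. For constant-modulus inputs, the sensing loss is itself a mutual information, so the question is one of trading the information delivered at one SNR against that delivered at another. Known results point in both directions. For unfaded Gaussian channels with continuous inputs, one Gaussian mode is optimal when the intended receiver is the stronger one \cite{BE}. The convexity in Mrs.\ Gerber's lemma holds for binary inputs \cite{WZ,CS}, but its analogues fail for larger symmetric channels \cite{GP} and for addition modulo three \cite{RR}. Those counterexamples concern discrete noise, and they do not decide the question for PSK in Gaussian noise.

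We show that, in the scalar Rayleigh model of \cite{GZ}, only finitely many PSK orders obey the rule. QPSK does, and we determine its boundary under communication-side dominance (Theorem~\ref{thm:qpsk}). Ternary PSK needs time sharing whenever the two SNRs differ (Theorem~\ref{thm:three}). Every sufficiently large order needs it at suitable SNRs with a much stronger communication link (Theorem~\ref{thm:large}). The threshold in the last result is not explicit, and the orders between five and that threshold remain undecided. We do not claim that the gains for regular PSK are large. For unevenly spaced phases and widely separated SNRs, however, the gain under communication-side dominance can exceed a quarter of a bit (Proposition~\ref{prop:gain}).

\section{System Model}
The input $X$ has law $P$ on a finite subset $\mathcal X$ of the unit circle, with $|\mathcal X|\ge2$. For $M$-PSK, $\mathcal X$ is a regular $M$-gon. The communication and sensing outputs are
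\begin{equation}
Y=HX+N_1,\qquad V=SX+N_2,
\end{equation}
where $H,S,N_1,N_2$ are independent zero-mean circular Gaussian variables with variances $\Omega_H,\Omega_S,\sigma_1^2,\sigma_2^2$. The decoder knows $H$. The average effective SNRs are $\bar\gamma_c=2\Omega_H/\sigma_1^2>0$ and $\bar\gamma_s=2\Omega_S/\sigma_2^2>0$. Logarithms are natural.

For any finitely supported law $P$ on $\mathbb C\cong\mathbb R^2$, put
\begin{equation}
J(P,\gamma)=I(X;\sqrt\gamma X+N),\quad
\bar J(P,\theta)=\E J(P,\theta\Gamma),
\end{equation}
where $N$ is standard Gaussian in $\mathbb R^2$ and $\Gamma$ is exponential with mean one. Since $|X|=1$, the output $V$ is independent of $X$. The chain rule then gives, as in \cite{GZ},
\begin{align}
R(P)&\triangleq I(X;Y|H)=\bar J(P,\bar\gamma_c),\\
G(P)&\triangleq I(S;V)=D_{\max}-\bar J(P,\bar\gamma_s),
\end{align}
with $D_{\max}=\log(1+\bar\gamma_s/2)$. We call $\bar J(P,\bar\gamma_s)$ the sensing loss.

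\begin{definition}
The single-mode frontier is
\[
C_0(D)=\max\{R(P):G(P)\ge D\},\qquad D\le D_{\max},
\]
and $C$ is its upper concave envelope. Time sharing is \emph{needed} if $C\ne C_0$. An alphabet obeys the \emph{SNR-ordering rule} if time sharing is needed exactly when $\bar\gamma_c<\bar\gamma_s$.
\end{definition}

The function $C$ is the capacity--sensing boundary of \cite[Thm.~1]{GZ}, and BPSK obeys the rule by \cite[Thm.~2]{GZ}.

We use the concavity of $J$ in $P$, its continuity in the positions and weights of a fixed number of atoms, and the identities \cite{GSV,PP}
\begin{equation}
\partial_\gamma J=\tfrac12\E\tr\Sigma,\qquad
\partial_\gamma^2J=-\tfrac12\E\tr\Sigma^2,
\label{eq:immse}
\end{equation}
where $\Sigma$ is the $2\times2$ posterior covariance of $X$. They imply
\begin{equation}
\tfrac\theta2\Var P-O(\theta^2)\le\bar J(P,\theta)\le\tfrac\theta2\Var P,
\label{eq:low}
\end{equation}
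where the $O(\theta^2)$ term is uniform over laws on a fixed bounded set. Since $\E\tr\Sigma\le2/\gamma$, they also imply
\begin{equation}
\bar J(P,\theta)\le\bar J(P,\epsilon)+\log(\theta/\epsilon),\qquad 0<\epsilon<\theta.
\label{eq:growth}
\end{equation}

Two of the three SNR orderings behave in the same way for every alphabet.

\begin{proposition}
\label{prop:easy}
For every $\mathcal X$, time sharing is needed if $\bar\gamma_c<\bar\gamma_s$, and it is not needed if $\bar\gamma_c=\bar\gamma_s$.
\end{proposition}

\begin{proof}
For equal SNRs, $R(P)+G(P)=D_{\max}$, so $C_0(D)=\min\{\max_PR(P),D_{\max}-D\}$ is concave.

Let $\bar\gamma_c<\bar\gamma_s$. A law with small sensing loss has the form $P=(1-\epsilon)\delta_x+\epsilon Q$ with $\epsilon$ small and $Q(x)=0$. The derivative of mutual information at a point mass is an average divergence \cite{Verdu}, so
$\bar J(P,\theta)/\epsilon\uparrow\frac\theta2\E_Q|X-x|^2$ as $\epsilon\downarrow0$. The convergence is uniform in $Q$ by Dini's theorem. Hence
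\[
\limsup_{\ell\downarrow0}C_0(D_{\max}-\ell)/\ell\le\bar\gamma_c/\bar\gamma_s .
\]
As $C_0(D_{\max})=0$, concavity would extend this bound to all $\ell>0$. But for nondeterministic $P$, the function $\bar J(P,\cdot)$ is strictly concave by \eqref{eq:immse}, so $\bar J(P,\bar\gamma_c)/\bar J(P,\bar\gamma_s)>\bar\gamma_c/\bar\gamma_s$.
\end{proof}

An alphabet therefore obeys the rule if and only if $C_0$ is concave for all $\bar\gamma_c>\bar\gamma_s$.

\section{Geometry of the Single-Mode Boundary under QPSK and Ternary PSK}

\subsection{QPSK Frontier}
Write a QPSK symbol as $(B_1+iB_2)/\sqrt2$ with $B_k\in\{\pm1\}$. Let $P_p$ be the law under which the two bits are independent with $\Pr(B_k=1)=p$. If $j(p,\gamma)$ denotes $J$ for BPSK with bias $p$, then $J(P_p,\gamma)=2j(p,\gamma/2)$. The two bits see the same fading, so the channel is not a product of two fading BPSK channels, and dependent bits have to be ruled out.

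\begin{theorem}
\label{thm:qpsk}
Let $\bar\gamma_c>\bar\gamma_s$. For every QPSK law $P$ there is $p\in[1/2,1]$ with $G(P_p)=G(P)$ and $R(P_p)\ge R(P)$. The frontier $C_0$ is concave, and hence QPSK obeys the SNR-ordering rule.
\end{theorem}

\begin{proof}
For $0<\gamma_1<\gamma_2$, define $\Phi$ by $j(p,\gamma_2/2)=\Phi(j(p,\gamma_1/2))$. For $p\in(1/2,1)$ we have $j_p<0$, and $j_{pp}/j_p$ increases with the SNR by \cite[Lemma~1]{GZ}. Thus $\Phi$ is increasing and concave.

Let $T_k$ be the observation of $B_k$ at SNR $\gamma_2/2$, and let $U_k$ be a degraded copy of $T_k$ at SNR $\gamma_1/2$. The Markov chain $U_1-T_1-U_2$ gives $I(B_2;U_2|T_1)\le I(B_2;U_2|U_1)$. Applying Jensen's inequality twice,
\begin{align}
J(P,\gamma_2)&=I(B_1;T_1)+I(B_2;T_2|T_1)\nonumber\\
&\le\Phi\big(I(B_1;U_1)\big)+\Phi\big(I(B_2;U_2|T_1)\big)\nonumber\\
&\le2\Phi\big(J(P,\gamma_1)/2\big).
\label{eq:mgl}
\end{align}

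Since $0\le J(P,\cdot)\le J(P_{1/2},\cdot)$, some $p$ satisfies $G(P_p)=G(P)$. Put $d(\gamma)=J(P,\gamma)-J(P_p,\gamma)$, and let $w_c,w_s$ be the exponential densities with means $\bar\gamma_c,\bar\gamma_s$. By \eqref{eq:mgl}, $d(\gamma_1)\le0$ implies $d(\gamma_2)\le0$. Because $\int d\,w_s=0$, there is a finite $\gamma_0\ge0$ with $d\ge0$ below $\gamma_0$ and $d\le0$ above it. The ratio $r=w_c/w_s$ is increasing, so
\[
R(P)-R(P_p)=\int d\,\big(r-r(\gamma_0)\big)\,w_s\le0 .
\]
In rate--loss coordinates, the QPSK frontier is thus twice the BPSK frontier at SNRs $\bar\gamma_c/2>\bar\gamma_s/2$. The latter is concave by \cite[Thm.~2]{GZ}.
\end{proof}

Step \eqref{eq:mgl} is the chain-rule argument of \cite{WZ,CS}. Comparing with an extremal input through a single crossing in the SNR follows the idea of \cite{GWSV}.

\subsection{Ternary PSK Frontier}
Let $\mathcal X=\{1,\omega,\omega^2\}$ with $\omega=e^{2\pi i/3}$. For an equiprobable input, let $m=\E[X|\sqrt\gamma X+N]$ and
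\begin{equation}
a(\gamma)=\E|m|^2,\qquad b(\gamma)=\E m^3 .
\end{equation}
The law of $m$ is invariant under conjugation and under multiplication by $\omega$. In particular $b$ is real.

\begin{lemma}
\label{lem:skew}
The ratio $b(\gamma)/a(\gamma)$ is strictly increasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:skew}.
\end{proof}

For $k\in\{c,s\}$, put $a_k=\E a(\bar\gamma_k\Gamma)$ and $b_k=\E b(\bar\gamma_k\Gamma)$. Let $R_{\max}$ and $D_{\min}$ be the rate and sensing value of the equiprobable input.

\begin{theorem}
\label{thm:three}
For ternary PSK, as $x\downarrow0$,
\begin{equation}
C_0(D_{\min}+x)=R_{\max}-\frac{a_c}{a_s}x+\nu x^{3/2}+O(x^2),
\label{eq:threehalf}
\end{equation}
where
\[
\nu=\frac{a_c}{3a_s^{3/2}}\left|\frac{b_c}{a_c}-\frac{b_s}{a_s}\right| .
\]
If $\bar\gamma_c\ne\bar\gamma_s$, then $\nu>0$. In that case, for all $D$ slightly above $D_{\min}$, we have $C(D)>C_0(D)$, and $C(D)$ is attained by time sharing between the equiprobable input and one biased input.
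\end{theorem}

\begin{proof}
A ternary law is determined by its mean $\zeta$ through $P(\omega^j)=\frac13(1+2\re(\bar\zeta\omega^j))$. Its output density, relative to the output of the equiprobable input, is $1+2\re(\bar\zeta m)$. All three conditional output laws have the same divergence from the latter output. Therefore $R(P)=R_{\max}-K_c(\zeta)$ and $G(P)=D_{\min}+K_s(\zeta)$, where $K_k$ is the fading average of $\E\psi(2\re(\bar\zeta m))$ and
\begin{equation}
\psi(y)=(1+y)\log(1+y)-y .
\label{eq:psi}
\end{equation}
On $[-1,2]$ we have $\psi(y)\ge y^2/6$ and $\psi(y)=y^2/2-y^3/6+O(y^4)$. The symmetries of $m$ then give $K_k\ge a_k|\zeta|^2/3$ and
\[
K_k(\zeta)=a_k|\zeta|^2-\tfrac13b_k\re\zeta^3+O(|\zeta|^4).
\]
Consequently,
\[
K_c-\frac{a_c}{a_s}K_s=-\frac{a_c}3\Big(\frac{b_c}{a_c}-\frac{b_s}{a_s}\Big)\re\zeta^3+O(|\zeta|^4).
\]
By convexity, $K_c$ increases along rays, so its minimum over $\{K_s\ge x\}$ is attained on $\{K_s=x\}$. For small $x$, this level set meets every ray, and on it $|\zeta|=\sqrt{x/a_s}+O(x)$. Optimizing the phase of $\zeta$ gives \eqref{eq:threehalf}.

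The ratio $b_k/a_k$ is the mean of $b/a$ under the density proportional to $a(\gamma)e^{-\gamma/\bar\gamma_k}$. These densities increase strictly with $\bar\gamma_k$ in likelihood-ratio order. Hence Lemma~\ref{lem:skew} gives $\nu>0$ for unequal SNRs.

The slope $(C_0(D_{\min}+x)-R_{\max})/x$ then tends to $-a_c/a_s$ from above. It is upper semicontinuous, so it attains a maximum larger than $-a_c/a_s$ at some $x_1>0$. The chord over $[0,x_1]$ is part of the envelope, and it lies strictly above $C_0$ for small $x$.
\end{proof}

For BPSK, the sign of the curvature follows the SNR ordering. Here the transmitter controls the sign of $\re\zeta^3$ and can exploit either ordering. Near the equiprobable input, it should favor one symbol if $\bar\gamma_c>\bar\gamma_s$ and suppress one symbol if $\bar\gamma_c<\bar\gamma_s$.

\begin{remark}[Relation to \cite{GP,RR}]
Nonconcavity for ternary discrete channels is known \cite{GP}, and a third-order expansion at the uniform law is the method used in \cite{RR} for addition modulo three. There the coefficients are explicit. Here two noisy channels contribute cubic terms that could cancel at some SNR pairs. The new ingredient is Lemma~\ref{lem:skew}, which excludes this.
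\end{remark}

\section{Geometry of the Single-Mode Boundary under Large Alphabets}

\subsection{High-Order PSK}
The mechanism of Theorem~\ref{thm:three} uses threefold symmetry: for equiprobable $M$-PSK with $M\ge4$, one has $\E m^3=0$. In a related problem, the log-Sobolev constant of the $M$-cycle equals half its spectral gap for all $M\ge4$ \cite{FI}. One might thus expect $M=3$ to be the only exception. A second mechanism shows otherwise.

\begin{theorem}
\label{thm:large}
There is $\theta_0>0$ with the following property. For each $\theta\in(0,\theta_0)$ there is an integer $M_0\ge2$ such that $M$-PSK needs time sharing whenever
\[
M\ge M_0,\qquad\bar\gamma_c=\theta\Big(\frac M{2\pi}\Big)^2,\qquad 0<\bar\gamma_s\le\frac{\bar\gamma_c}{M_0}.
\]
In particular, only finitely many PSK orders obey the SNR-ordering rule.
\end{theorem}

When the sensing loss is small, the input is concentrated on a short arc, where high-order PSK resembles the integers. Define
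\begin{equation}
f_\theta(v)=\sup\{\bar J(P,\theta):\Var P\le v\},
\end{equation}
where $P$ ranges over finitely supported laws on $\Z$.

\begin{lemma}
\label{lem:lattice}
There is $\theta_0>0$ such that $f_\theta$ is not concave on $(0,1)$ for any $\theta\in(0,\theta_0)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

The idea is that a good low-SNR input matches the moments of a Gaussian law \cite{WV}, and two candidates compete near $v=1/4$. The symmetric law on $\{-1,0,1\}$ has fourth cumulant $1/16$, which rare distant symbols can only increase. The equiprobable law on $\{0,1\}$ has fourth cumulant $-1/8$, which rare distant symbols can cancel at a small cost in variance. The proof shows that the second candidate overtakes the first with a strictly larger slope.

\begin{lemma}
\label{lem:limit}
Fix $\theta,v>0$, and let $C_0$ be the $M$-PSK frontier at $\bar\gamma_c=\theta(M/2\pi)^2$ and $\bar\gamma_s=\epsilon(M/2\pi)^2$. Then
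\[
C_0(D_{\max}-\epsilon v/2)\to f_\theta(v)
\]
as $M\to\infty$ and $\epsilon\to0$, at arbitrary relative speeds.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
By Lemma~\ref{lem:lattice}, $f_\theta$ strictly violates concavity at three values of $v$. By Lemma~\ref{lem:limit}, the same strict inequality holds for $v\mapsto C_0(D_{\max}-\epsilon v/2)$ when $M\ge M_0$ and $\epsilon\le\theta/M_0$, provided $M_0$ is large enough.
\end{proof}

\subsection{Size of the Time-Sharing Gain}
The BPSK gains tabulated in \cite{GZ} are below $0.11$ bit and require a stronger sensing link. Unevenly spaced phases give a larger gain with a stronger communication link.

\begin{proposition}
\label{prop:gain}
For every $g<1/(2e)$ there is a finite constant-modulus alphabet such that $\sup_D[C(D)-C_0(D)]>g$ for all sufficiently large $\bar\gamma_c$ and all sufficiently small $\bar\gamma_s$. Here $1/(2e)$ nat is about $0.265$ bit.
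\end{proposition}

\begin{proof}
Fix $\alpha\in(0,1/e)$ with $\alpha/2>g$. For a large integer $k$, put $v=k^2/(2\pi e)$ and $n=\lfloor4ev\rfloor$. For small $s>0$, take an arc and a much tighter cluster opposite to it:
\[
\mathcal X=\{e^{isj}:0\le j\le n\}\cup\{-e^{is^2j}:1\le j\le k\}.
\]
Let $\bar\gamma_s\le s^3$ and $D=D_{\max}-\bar\gamma_ss^2v/2$.

By \eqref{eq:low}, a feasible single mode has $\Var P\le s^2(v+o(1))$ as $s\to0$. Every limit of such probability vectors is carried either by the cluster, or by the arc with index variance at most $v$. An integer variable of variance at most $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$ \cite[Ch.~8]{CT}, and this number exceeds $\log k$. Since the rate is at most the input entropy,
\[
C_0(D)\le\tfrac12\log(k^2+\pi e/6)+o(1)\qquad(s\to0),
\]
uniformly in $\bar\gamma_c$ and in $\bar\gamma_s\le s^3$.

Now use the $\mathrm{Binomial}(n,1/2)$ law on the arc for a fraction $\alpha$ of the time, and the uniform law on the cluster otherwise. By \eqref{eq:low}, the average loss is at most $\frac12\bar\gamma_s(\alpha evs^2+k^2s^4)$, which is feasible for small $s$. As $\bar\gamma_c\to\infty$, both rates tend to the input entropies. The binomial entropy is $\frac12\log(\pi en/2)+o(1)=\log k+\frac12+o(1)$ as $k\to\infty$. The time-shared rate is therefore close to $\log k+\alpha/2$. Choose $k$ large, then $s$ small, then $\bar\gamma_c$ large.
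\end{proof}

\section{Conclusion}
In scalar Rayleigh fading, a stronger sensing link makes time sharing necessary for every finite constant-modulus alphabet, but the converse depends on the alphabet. It holds for BPSK and QPSK, fails for ternary PSK whenever the communication link is stronger, and fails at suitable SNRs for all sufficiently large PSK orders. An ordering of the SNRs therefore cannot by itself certify that a single mode is optimal. Determining the finite set of PSK orders that obey the rule, and in particular whether it contains $8$, remains open.

\appendices

\section{Proof of Lemma~\ref{lem:skew}}
\label{app:skew}
Put $s=\gamma/2$, and let primes denote derivatives in $s$. Let $\pi_j=\frac13(1+2\re(\bar m\omega^j))$ be the posterior probabilities, and define
\[
x=1-|m|^2,\qquad y=27\pi_0\pi_1\pi_2=1-3|m|^2+2\re m^3 .
\]
With $A=\E x$ and $B=\E y$, we have $(1-B)/(1-A)=3-2b/a$. We show that $A'<0$ and
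\begin{equation}
\frac{-B'}{-A'}\le\frac{3+2s}{1+4s}<\frac{1-B}{1-A}.
\label{eq:sandwich}
\end{equation}
Then $(1-B)/(1-A)$ has a negative derivative, which proves the lemma.

\subsection{Change of Measure}
Let $W=\gamma X+\sqrt\gamma N$ and $w_j=\re(\bar W\omega^j)$, and set
\[
z=\tfrac13\sum_je^{w_j},\qquad \check z=\tfrac13\sum_je^{-w_j},\qquad u=\tfrac14|W|^2 .
\]
Since $\sum_jw_j=0$ and $\sum_jw_j^2=6u$, we have $z\ge1$ and $(z+\check z)/2\ge1+u$. From $\pi_j=e^{w_j}/(3z)$ and $x=3\sum_{j<k}\pi_j\pi_k$, we get $x=\check z/z^2$ and $y=z^{-3}$.

Let $\E_0$ denote expectation under $W\sim\mathcal N(0,2sI_2)$. Under this law $u$ is exponential with mean $s$, and the symmetry $W\mapsto-W$ exchanges $z$ and $\check z$. The true law of $W$ has relative density $e^{-s}z$. Hence
\begin{equation}
A=e^{-s}\E_0[\check z/z]\ge e^{-s},\qquad B=e^{-s}\E_0z^{-2},
\label{eq:AB}
\end{equation}
where the inequality follows from $\check z/z+z/\check z\ge2$.

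\subsection{The First Inequality in \eqref{eq:sandwich}}
Let $\E_*$ refer to the density proportional to $e^{-U}$, where $U=|W|^2/(4s)+2\log z$. Put
\[
\tau=\E_*u=\E_0[uz^{-2}]/\E_0z^{-2}.
\]
The Laplacian of $\log z$ is the posterior variance $x\le1$. Integration by parts gives $\E_*\langle W,\nabla U\rangle=2$ and $\E_*|\nabla U|^2=\E_*\nabla\!\cdot\!\nabla U\le1/s+2$. By Cauchy--Schwarz, $4\le4\tau(1/s+2)$, that is,
\[
\tau\ge s/(1+2s).
\]
Differentiating the Gaussian density in \eqref{eq:AB} now yields
\begin{equation}
\frac{-B'}B=1+\frac1s-\frac\tau{s^2}\le\frac{3+2s}{1+2s}.
\label{eq:Bprime}
\end{equation}

Since $X^2=\bar X$, the posterior mean of $(X-m)^2$ is $\bar m-m^2$, and $|\bar m-m^2|^2=x^2-y$. Thus $2\tr\Sigma^2=2x^2-y$, and \eqref{eq:immse} gives $-A'=2\E x^2-B$. Muirhead's inequality gives $z^5+\check z^5\ge\frac12(z+\check z)z\check z(z^2+\check z^2)$, so
\[
\frac{\check z^2}{z^3}+\frac{z^2}{\check z^3}\ge(1+u)\big(z^{-2}+\check z^{-2}\big).
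\]
Taking $\E_0$ shows that $\E x^2\ge(1+\tau)B$. Therefore
\begin{equation}
\frac{-A'}B\ge1+2\tau\ge\frac{1+4s}{1+2s}.
\label{eq:Aprime}
\end{equation}
Equations \eqref{eq:Bprime} and \eqref{eq:Aprime} prove the first inequality.

\subsection{The Second Inequality in \eqref{eq:sandwich}}
Almost surely $y\le x^2<x$, so $B<A$. This settles the case $s\ge1$.

For $s<1$, put $r=z-1\ge0$. From $\E_0z=e^s$ and $\E_0z^2=(e^{4s}+2e^s)/3$,
\[
\frac{2\E_0r^2}{\E_0r}=\frac23\big(e^{3s}+e^{2s}+e^s-3\big)<\frac{5s}{1-s}.
\]
Indeed, the Taylor coefficients $\frac23(3^n+2^n+1)/n!$ equal $4,\frac{14}3,4$ for $n=1,2,3$, and decrease afterwards. We now use \eqref{eq:AB}, the bound $1-z^{-2}\ge2r/(1+2r)$, and Cauchy--Schwarz:
\begin{align*}
\frac{1-B}{1-A}&\ge\frac{1-B}{1-e^{-s}}=1+\frac{\E_0[1-z^{-2}]}{\E_0r}\\
&\ge1+\frac2{1+2\E_0r^2/\E_0r}\\
&>1+\frac{2(1-s)}{1+4s}=\frac{3+2s}{1+4s}.
\end{align*}
This proves \eqref{eq:sandwich}.

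\section{Proof of Lemma~\ref{lem:lattice}}
\label{app:lattice}
All input laws in this appendix are finitely supported on $\Z$, and $Z$ is a real standard Gaussian variable. Limits are taken as $\theta\to0$, possibly along a sequence, and $t=\theta\Gamma$.

For an input law $P$, let $\Delta(P,t)$ be the divergence of the law of $\sqrt tX+Z$ from the Gaussian law with the same mean and variance. Put $\bar\Delta(P)=\E\Delta(P,\theta\Gamma)$ and $F(v)=\frac12\E\log(1+\theta\Gamma v)$. Then
\begin{equation}
\bar J(P,\theta)=F(\Var P)-\bar\Delta(P).
\label{eq:decomp}
\end{equation}
We rescale a window around $v=1/4$ by setting
\[
v_u=\tfrac14+\theta u,\qquad e_\theta(u)=\theta^{-4}\big[F(v_u)-f_\theta(v_u)\big]\ge0,
\]
and we write $e_*=2^{-9}$.

\subsection{Two Competing Inputs}
Let the centered input $X$ be symmetric, with variance $v\le1/2$ and fourth cumulant $\kappa=\E X^4-3v^2$. Put $\rho=t/(1+tv)$ and $h_k(x)=v^{k/2}\He_k(x/\sqrt v)$, where $\He_k$ are the monic Hermite polynomials. Relative to $\mathcal N(0,1)$, the standardized output has density $1+\xi$ with
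\[
\xi=\frac{\rho^2\kappa}{24}\He_4+\xi',\qquad
\xi'=\sum_{k\ge6}\frac{\rho^{k/2}\,\E h_k(X)}{k!}\He_k .
\]
By Minkowski's inequality, $\|\xi'\|_2\le\E\sqrt{T(X)}$, where $T(x)=\sum_{k\ge6}\rho^kh_k(x)^2/k!$. For $0\le\tau\le1$, Mehler's formula gives
\[
\sum_{k\ge0}\frac{\tau^kh_k(x)^2}{k!}=\frac{e^{\tau x^2/(1+\tau v)}}{\sqrt{1-\tau^2v^2}}\le2e^{\tau x^2}.
\]
Taking $\tau=t/c$, we obtain
\begin{equation}
T(x)\le2c^6e^{tx^2/c},\qquad 0<t\le c\le1 .
\label{eq:tail}
\end{equation}
With $\psi$ from \eqref{eq:psi}, we have $\Delta=\E\psi(\xi(Z))$. Here $0\le\psi(y)\le y^2$, and $\psi(y)/y^2\to1/2$ as $y\to0$. We also always have $\Delta\le\frac12\log(1+tv)\le t$.

First take the symmetric law on $\{-1,0,1\}$ with variance $v_u$, for a fixed $u$. Then $\kappa\to1/16$, and \eqref{eq:tail} with $c=t$ gives $\|\xi'\|_2=O(t^3)$ for $t\le1$. For fixed $\Gamma$, it follows that $\xi/t^2\to\He_4/384$ in $L^2$, so $\Delta/t^4\to1/(48\cdot256)$. Moreover, $\Delta/t^4$ is bounded uniformly over $t>0$. Dominated convergence and $\E\Gamma^4=24$ give
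\begin{equation}
\limsup e_\theta(u)\le e_*\qquad\text{for every }u\in\mathbb R .
\label{eq:site}
\end{equation}

Next choose positive $L\in\Z+\frac12$ with $\theta L^2\to2^{-7}$, and put $p=16\theta/(L^2-\frac14)\sim2^{11}\theta^2$. Let $P_1$ be symmetric about $1/2$, with mass $1-p$ on $\{0,1\}$ and mass $p$ on $\{\frac12\pm L\}$. Its variance is $v_{16}$. Since $pL^4\to1/8$, its fourth cumulant tends to zero. Apply \eqref{eq:tail} with $c=t$ at $x=1/2$, and with $c=2^{-6}$ at $x=L$. For small $\theta$ and $t\le2^{-6}$, this gives
\[
\Delta(P_1,t)\le\|\xi\|_2^2\le\frac{\kappa^2t^4}{24}+O(t^6)+2^{-34}p^2e^{2\Gamma/3}.
\]
The event $t>2^{-6}$ contributes an amount exponentially small in $1/\theta$. As $\E e^{2\Gamma/3}=3$,
\begin{equation}
\limsup\theta^{-4}\bar\Delta(P_1)\le3\cdot2^{-12}<e_*/2 .
\label{eq:pair}
\end{equation}

\subsection{A Lower Bound away from Half-Integer Means}
Let $\delta\in[0,1/2]$ be the distance from the mean of $P$ to $\Z+\frac12$. After an integer translation and a reflection, the mean is $\mu=\frac12-\delta$. From $\E[X(X-1)]\ge0$,
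\begin{equation}
\Var P\ge\tfrac14-\delta^2 .
\label{eq:minvar}
\end{equation}
Call a sequence of pairs $(\theta,P)$ \emph{admissible} if $\theta\to0$ and $v=\Var P$ satisfies $v\le v_{16}$ and $v\to1/4$. We claim that an admissible sequence with $\delta^2/\theta\to\infty$ and $\delta\to\delta_0$ satisfies
\begin{equation}
\liminf\theta^{-4}\bar\Delta(P)\ge\frac{\beta^2}2,\qquad\beta=\frac18-\frac{\delta_0^2}4 .
\label{eq:lower}
\end{equation}

The polynomial
\[
q(z)=\Big((z-\delta)^2-\frac14\Big)\Big(z+\frac1{2\delta}\Big)^2=\sum_{k=0}^4c_kz^k
\]
is nonnegative on $\Z-\mu$. Its coefficients satisfy $c_4=1$, $c_3=O(\delta^{-1})$ and $c_0,c_1,c_2=O(\delta^{-2})$. Its Gaussian mean is
\begin{align*}
\E q(\sqrt vZ)&=\frac{v-1/4}{4\delta^2}+\frac14-\frac{9v}4+3v^2+v\delta^2\\
&\le-\beta+o(1).
\end{align*}

We turn $q$ into a bounded test function of the output, so that no assumption on the tails of $P$ is needed. Fix $\eta\in(0,1)$, and define
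\begin{align*}
\phi_0(y)&=(1-\eta)^{-1/2}e^{-\eta y^2/(2-2\eta)},\\
\phi_{k+1}(y)&=y\phi_k(y)-\phi_k'(y).
\end{align*}
Each $\phi_k$ is bounded, and Gaussian integration by parts gives $\E\phi_k(y+Z)=y^ke^{-\eta y^2/2}$. As $\eta\to0$, we have $\E\phi_4(Z)^2\to\E\He_4(Z)^2=24$.

Fix $\Gamma>0$, so that $t/\delta^2\to0$, and let $\phi=\sum_kc_kt^{2-k/2}\phi_k$. Then $\|\phi-\phi_4\|_\infty\to0$ and
\[
\E\phi(\sqrt tz+Z)=t^2q(z)e^{-\eta tz^2/2}.
\]
Let $Q$ be the law of $\sqrt t(X-\mu)+Z$, and let $g=\mathcal N(0,1+tv)$. The last identity gives $\E_Q\phi\ge0$ and
\[
\E_g\phi=t^2\big[\E q(\sqrt vZ)+O(t/\delta^2)\big]\le-t^2(\beta-o(1)).
\]
The Donsker--Varadhan inequality with $\lambda=\beta t^2/24$ yields
\begin{align*}
\Delta(P,t)&\ge\lambda\E_Q\phi-\log\E_ge^{\lambda\phi}\ge1-\E_ge^{\lambda\phi}\\
&\ge t^4\Big[\frac{\beta^2}{24}-\frac{\beta^2\,\E\phi_4(Z)^2}{2\cdot24^2}-o(1)\Big].
\end{align*}
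Letting $\eta\to0$ gives $\liminf\Delta/t^4\ge\beta^2/48$. Fatou's lemma in $\Gamma$ proves \eqref{eq:lower}.

We deduce that there is one constant $K$ such that, for every admissible sequence,
\begin{equation}
\limsup\frac{\bar\Delta(P)}{\theta^4}<e_*\ \Longrightarrow\ \limsup\frac{\delta^2}\theta\le K .
\label{eq:localize}
\end{equation}
Indeed, $\beta\ge1/16$, so $\beta^2/2\ge e_*$. By \eqref{eq:lower}, each sequence satisfying the hypothesis has $\delta^2/\theta$ bounded, and hence $\delta\to0$. Suppose that no uniform $K$ exists. Then for each $n$ we can select, from one such sequence, a term with $\delta^2/\theta\ge n$ and $\bar\Delta\le e_*\theta^4$, and with $\theta$, $\delta$ and $|v-1/4|$ all at most $1/n$. The selected terms form an admissible sequence with $\delta_0=0$. This contradicts \eqref{eq:lower}, whose right side is then $4e_*$.

\subsection{Mixing Inputs with Nearby Means}
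Suppose that $P_0$ has mean $\frac12+O(\sqrt\theta)$, variance $\frac14+O(\theta)$, and $\bar\Delta(P_0)=O(\theta^4)$. Fix $\alpha\in(0,1)$, and let $P_\alpha=(1-\alpha)P_0+\alpha P_1$. We claim that
\begin{equation}
\bar\Delta(P_\alpha)\le(1-\alpha)\bar\Delta(P_0)+\alpha\bar\Delta(P_1)+o(\theta^4).
\label{eq:mix}
\end{equation}

At SNR $t$, let $Q$ be the output law of $P_\alpha$, and let $g_0,g_1,g$ be the Gaussian laws matched to the outputs of $P_0,P_1,P_\alpha$. The mixture $\bar g=(1-\alpha)g_0+\alpha g_1$ has the same mean and variance as $g$. For an integer $k\ge1$, apply the Donsker--Varadhan inequality to $k\log(\bar g/g)$ with reference law $\bar g$. This gives
\begin{equation}
\KL(Q\|g)\le\frac{k+1}k\KL(Q\|\bar g)+\frac1k\log\E_g(\bar g/g)^{k+1}.
\label{eq:triangle}
\end{equation}
By joint convexity, $\KL(Q\|\bar g)\le(1-\alpha)\Delta(P_0,t)+\alpha\Delta(P_1,t)$.

In coordinates where $g=\mathcal N(0,1)$, write $g_i=\mathcal N(a_i,1+b_i)$. Then $a_i^2+|b_i|=O(\theta\min\{t,1\})$, uniformly in $t$. Near $(a,b)=(0,0)$, the density of $\mathcal N(a,1+b)$ relative to $g$ is a smooth $L^{k+1}(g)$-valued function of $(a,b)$, with expansion
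\[
1+a\He_1+\tfrac12(a^2+b)\He_2+O(|a|^3+|ab|+b^2).
\]
The two Hermite terms cancel in $\bar g$, because its first two moments match those of $g$. Hence $\bar g/g-1$ has mean zero and $L^{k+1}(g)$ norm $O((\theta\min\{t,1\})^{3/2})$. By the binomial theorem, the last term of \eqref{eq:triangle} is $O(\theta^3t^3)$ for fixed $k$, and its fading average is $O(\theta^6)$. Letting $\theta\to0$ and then $k\to\infty$ proves \eqref{eq:mix}.

\subsection{Completion of the Proof}
Suppose that $f_\theta$ is concave on $(0,1)$ along a sequence $\theta\to0$. Since $F''\ge-\theta^2$, the functions $e_\theta(u)+u^2/2$ are convex on intervals that exhaust $\mathbb R$. They are pointwise bounded by \eqref{eq:site}. Along a subsequence, $e_\theta$ therefore converges locally uniformly to a function $e$ for which $e(u)+u^2/2$ is convex. By \eqref{eq:site} and \eqref{eq:pair}, $e\le e_*$ and $e(16)\le e_*/2$.

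Consider any $u<16$ with $e(u)<e_*$. Choose $P_0$ with $\Var P_0\le v_u$ and $\bar J(P_0,\theta)\ge f_\theta(v_u)-\theta^5$, normalized to have mean $\frac12-\delta$. By \eqref{eq:decomp},
\[
\big[F(v_u)-F(\Var P_0)\big]+\bar\Delta(P_0)=\theta^4(e(u)+o(1)).
\]
Both terms on the left are nonnegative, and $F'\ge\theta/4$ on $[0,1]$ for small $\theta$. Thus $\Var P_0=v_u-O(\theta^3)$, and \eqref{eq:localize} applies. Along a further subsequence, $\delta^2/\theta\to d\le K$. By \eqref{eq:minvar}, $u\ge-K$.

The mixture $P_\alpha$ has variance $v_{u'+o(1)}$, where
\[
u'=u+\alpha(16-u)+\alpha(1-\alpha)d .
\]
Equations \eqref{eq:pair} and \eqref{eq:mix}, with local uniform convergence, give
\begin{equation}
e(u')\le e_*-\frac{\alpha e_*}2,\qquad0\le u'-u\le\alpha(16+2K).
\label{eq:drop}
\end{equation}

We have also shown that $e=e_*$ on $(-\infty,-K)$. Let $u_*<16$ be the largest $u\le16$ with $e(u)=e_*$. The convex function $e(w)+(w-u_*)^2/2$ is at most $e_*+(w-u_*)^2/2$, with equality at $u_*$. Its supporting line at $u_*$ is therefore horizontal, so
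\[
e(w)\ge e_*-\tfrac12(w-u_*)^2\qquad\text{for all }w .
\]
Together with \eqref{eq:drop}, this gives
\[
\alpha e_*\le\big(u-u_*+\alpha(16+2K)\big)^2
\]
for all $u\in(u_*,16)$ and $\alpha\in(0,1)$. Letting $u\downarrow u_*$ yields $e_*\le\alpha(16+2K)^2$, which is false for small $\alpha$. This proves the lemma.

\section{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}
After scaling by $M/(2\pi)$ and a rigid motion, the symbols are
\[
x_j=\frac M{2\pi i}\big(e^{2\pi ij/M}-1\big),\qquad-\frac M2<j\le\frac M2,
\]
and the two SNRs are $\theta$ and $\epsilon$. We have $|x_j|\ge2|j|/\pi$ and $|x_j-x_k|\le|j-k|$, and $x_j\to j$ for fixed $j$. The quantity in the lemma is the maximum of $\bar J(P,\theta)$ subject to $\bar J(P,\epsilon)\le\epsilon v/2$.

\subsection{Lower Bound}
Take a finitely supported law on $\Z$ with variance at most $v$, and place it on the points $x_j$. Its variance does not increase, so it is feasible by \eqref{eq:low}. Its rate converges to its rate on $\Z$. Thus the lower limit is at least $f_\theta(v)$.

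\subsection{Upper Bound}
We first note that $f_\theta$ is continuous on $(0,\infty)$. Take a law on $\Z$ with variance at most $v$. The integer nearest to its mean is at distance at most $\sqrt v$ from the mean. Mixing in this integer with weight $\alpha$ gives variance at most $(1-\alpha^2)v$. By concavity of $\bar J$, we get $f_\theta((1-\alpha^2)v)\ge(1-\alpha)f_\theta(v)$. Since $f_\theta$ is finite and nondecreasing, continuity follows.

Now consider optimal laws $P=(p_j)$ along a sequence attaining the upper limit. Mutual information is at least the cutoff rate of the same input \cite[Sec.~5.6]{Gallager}. For independent $X,X'\sim P$, this reads
\[
J(P,t)\ge-\log\E e^{-t|X-X'|^2/8}\ge\E\big[1-e^{-t|X-X'|^2/8}\big].
\]
Averaging over $t=\epsilon\Gamma$ and using the constraint gives
\[
\E\frac{|X-X'|^2}{1+\epsilon|X-X'|^2/8}\le4v .
\]
The same bound holds conditionally on some value of $X'$, which we may take to be $x_0=0$ by symmetry. Hence
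\begin{equation}
\sum_jp_j\min\{j^2,1/\epsilon\}\le c,
\label{eq:tight}
\end{equation}
where $c$ depends only on $v$. Along a subsequence, $(p_j)$ therefore converges to a probability law $P^*$ on $\Z$.

Fix a large $L$, and let $\mathcal A=\{|j|\le L\}$ and $\mathcal B=\{|j|>\epsilon^{-1/2}\}$. Write $P_{\mathcal A},P_{\mathcal B}$ for the conditional laws. Let $T$ be the function of $j$ that collapses each of $\mathcal A$ and $\mathcal B$ to a single label and retains all other indices, and let $\mathsf H(T)$ be its entropy. The chain rule gives
\begin{equation}
\bar J(P,\theta)\le\mathsf H(T)+\bar J(P_{\mathcal A},\theta)+P(\mathcal B)\bar J(P_{\mathcal B},\theta).
\label{eq:split}
\end{equation}
By \eqref{eq:tight}, $P(\mathcal A)\ge1-c/L^2$, $P(\mathcal B)\le c\epsilon$, and $p_j\le c/j^2$ for the remaining indices. Thus $\limsup\mathsf H(T)=O(L^{-1}\log L)$. By \eqref{eq:growth} and concavity, the last term in \eqref{eq:split} is at most
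\[
\bar J(P,\epsilon)+c\epsilon\log(\theta/\epsilon)\to0 .
\]
Finally, concavity gives $P(\mathcal A)\bar J(P_{\mathcal A},\epsilon)\le\epsilon v/2$. By \eqref{eq:low}, it follows that $P^*(\mathcal A)\Var P^*_{\mathcal A}\le v$. The middle term in \eqref{eq:split} therefore tends to
\[
\bar J(P^*_{\mathcal A},\theta)\le f_\theta\big(v/P^*(\mathcal A)\big).
\]
Letting $L\to\infty$ and using the continuity of $f_\theta$ shows that the upper limit is at most $f_\theta(v)$.

\end{document}
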